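\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\Ss}{S^{\star}}
\newcommand{\st}{s^{\star}}

\title{Sharp thresholds for empirical priors in linear regression\\ with unknown error variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the empirical Bayes posterior for sparse linear regression with unknown error variance contracts. Fang and Ghosh proved contraction for a fractional likelihood when the design has rank $o(n/\log p)$. We prove an oracle contraction bound for every rank, sparsity and noise level, with or without tempering. It contains one extra term, the probability that an explicit ratio of chi-squared variables exceeds a threshold. The threshold is sharp: beyond it the posterior interpolates the data, whatever the design and the signal. We also find how far the model size must be capped to prevent this at all noise levels, and the optimal exponent of the rate when $\st\log p\gg n$, where $\st$ is the sparsity. Selection consistency extends to $\st=o(n)$. Given selection consistency, the Bernstein von-Mises theorem holds if and only if $\st=o(n^{2/3})$.
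\end{abstract}

\section{Introduction}

Martin, Mess and Walker \cite{MMW} proposed a prior for sparse regression that is centered, within each model, at the least squares estimator. They proved that the posterior contracts at the minimax rate when the error variance is known; see \cite{MT} for prediction and \cite{BG} for a related construction. Fang and Ghosh \cite{FG} treated an unknown variance with an inverse gamma prior. With $\st$ the true sparsity, $\sigma_0^2$ the true variance and $R$ the rank of the $n\times p$ design, they assume
\begin{center}
(A1) $0<d_1<\sigma_0^2<d_2<\infty$,\qquad (A2) $\st\log p=o(n)$,\qquad (A3) $R\log p=o(n)$,
\end{center}
and they raise the likelihood to a power $\alpha<1$.

Condition (A3) excludes a generic design with $p\ge n$, whose rank is $n$. Lee, Lee and Lin \cite{LLL} use a prior of the same type for Cholesky factors. They instead cap the model size at a small multiple of $n/\log p$, again with $\alpha<1$. Results for other priors with unknown variance, such as \cite{YWJ,JG,Jeong}, do not need a small rank, but they bound the size of the signal. For penalized least squares, Baraud, Giraud and Huet \cite{BGH} proved oracle inequalities and showed that penalties which are too small lead to overfitting. Verzelen \cite{Ver} showed that adapting to the variance costs a factor $\exp\{C\st\log(p/\st)/n\}$, with unspecified constants $C$ in the upper and lower bounds.

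This paper replaces (A3) by an exact condition and removes (A1), (A2) and the restriction $\alpha<1$. For example, let $R=n$, $p=n^{\nu}$ with $\nu\ge1$, let $\sigma_0$ be fixed, and let the prior charge a factor $p^{-a}$ per variable. If $a\nu>\alpha/2$, the posterior contracts at the rate $\st\log p$ whenever $\st\log p=O(n)$. If $a\nu<\alpha/2$, its squared prediction error is $(1+o(1))n\sigma_0^2$ for every design and every signal. The main tool is an exact conditional moment identity that compares each model with the saturated one. It replaces the union bound over residual sums of squares that leads to (A3).

Section 2 contains the model and two lemmas. The results on dimension, selection and contraction, together with their converses, are in Section 3. Section 4 gives the exact range of the Bernstein von-Mises theorem. Section 5 contains the proofs and Section 6 some closing comments.

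\section{The Model}

We observe $y=X\beta+\sigma z$ with $z\sim N_n(0,I_n)$, where $X$ is a fixed $n\times p$ matrix of rank $R\ge1$ and $p\ge n$. For $S\subseteq\{1,\dots,p\}$, let $X_S$ consist of the columns in $S$ and let $P_S$ be the projection onto their span. As in \cite{FG}, $X_S^TX_S$ is nonsingular for $|S|\le R$, so that $\hat\beta_S=(X_S^TX_S)^{-1}X_S^Ty$ is defined.

\subsection{The prior}

We use the prior of \cite{FG}, with fixed positive constants $a,c,\gamma,a_0,b_0$:
\begin{itemize}
\item[(i)] $\beta_S\mid S,\sigma^2\sim N_{|S|}(\hat\beta_S,\sigma^2\gamma^{-1}(X_S^TX_S)^{-1})$ and $\beta_{S^c}=0$;
\item[(ii)] $\sigma^2\sim IG(a_0,b_0)$;
\item[(iii)] $\pi(S)\propto\binom p{|S|}^{-1}(cp^a)^{-|S|}$ for $|S|\le R$, and $\pi(S)=0$ otherwise.
\end{itemize}

\subsection{The posterior distribution}

The likelihood is raised to a fixed power $\alpha\in(0,1]$. Write $\Pi^n$ for the resulting posterior and $\pi^n$ for its marginal on $S$. Let the data be generated as $y=X\bs+\sigma_0z$, and put
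\[
m=a_0+\frac{\alpha n}2,\qquad b=\frac{2b_0}{\alpha\sigma_0^2},\qquad \lambda=cp^a\Big(1+\frac\alpha\gamma\Big)^{1/2},
\]
\[
w_S=\binom p{|S|}^{-1}\lambda^{-|S|},\qquad r_S=\frac{\|(I-P_S)y\|^2}{\sigma_0^2}.
\]
By conjugacy (equations (4), (5) and (8) of \cite{FG}, whose derivation also covers $\alpha=1$),
\begin{equation}\label{post}
\pi^n(S)\propto w_S(b+r_S)^{-m}.
\end{equation}
Given $S$, a posterior draw has the form
\begin{equation}\label{draw}
\frac{\sigma^2}{\sigma_0^2}=\frac{\alpha(b+r_S)}{\chi^2_{2m}},\qquad
\beta_S=\hat\beta_S+\frac{\sigma}{\sqrt{\alpha+\gamma}}(X_S^TX_S)^{-1/2}g,
\end{equation}
where $g\sim N_{|S|}(0,I)$ and $\chi^2_{2m}$ are independent. In particular,
\begin{equation}\label{spread}
\|X\beta-P_Sy\|^2/\sigma_0^2\le (b+r_S)\,\|g\|^2/\chi^2_{2m}.
\end{equation}

\subsection{Bounds for the Chi squared and Beta distributions}

\begin{lemma}\label{chi}
For $k,x>0$, both $P(\chi_k^2\ge k+2\sqrt{kx}+2x)$ and $P(\chi^2_k\le k-2\sqrt{kx})$ are at most $e^{-x}$. Hence
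\[
P(\chi^2_k\ge 2k+3x)\le e^{-x},\qquad P(\chi^2_k\ge2k)\le e^{-k/8},\qquad P(\chi^2_k\le k/2)\le e^{-k/16}.
\]
\end{lemma}
\begin{proof}
This is Lemma 1 of \cite{LM}. Its proof uses only the moment generating function, so $k$ need not be an integer.
\end{proof}

\begin{lemma}\label{beta}
Let $u$ be uniform on the unit sphere of $\mathbb R^k$, let $P_0$ be a projection of rank $d$, and let $\xi=\|(I-P_0)u\|^2$.
\begin{itemize}
\item[(i)] For $0<q\le1$, $E\{q+(1-q)\xi\}^{-k/2}=q^{-d/2}$.
\item[(ii)] If $t\ge0$ and $d+2t+2<k$, then $E\xi^{-t}\le\{k/(k-d-2t-2)\}^{d/2}$.
\item[(iii)] If $j=k-d\ge1$ and $x>0$, then $P(\xi\le x)\le(ekx/j)^{j/2}$.
\end{itemize}
\end{lemma}

These facts are classical. Part (i) gives the normalizing constant of the angular Gaussian law \cite{Tyler}, and a version of (iii) appears in \cite{DG}.

\begin{proof}
(i) Let $A=qP_0+I-P_0$, so that $u^TAu=q+(1-q)\xi$. Computing $\int e^{-v^TAv/2}dv$ in polar coordinates gives $E(u^TAu)^{-k/2}=(\det A)^{-1/2}$.

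(ii) We have
\[
E\xi^{-t}=\frac{\Gamma(k/2)}{\Gamma((k-d)/2)}\cdot\frac{\Gamma((k-d)/2-t)}{\Gamma(k/2-t)}.
\]
Now use $\log(x-1)\le(\log\Gamma)'(x)\le\log x$ for $x>1$.

(iii) We may assume $q=kx/j\le1$. By (i) and Markov's inequality, the probability is at most $(q+x)^{k/2}q^{-d/2}=q^{j/2}(1+j/k)^{k/2}\le(eq)^{j/2}$.
\end{proof}

\subsection{Notations}

Let $S_\beta$ be the support of $\beta$, and let $\Ss=S_{\bs}$ and $\st=|\Ss|$. Put
\[
\mu=X\bs/\sigma_0,\qquad \Delta_S=\|(I-P_S)\mu\|^2,\qquad \kappa(s)=\inf_{0<|S_\beta|\le s}\|X\beta\|/\|\beta\|.
\]
The symbols $P$ and $E$ refer to the true model. All of $p,X,\bs,\sigma_0$ may vary with $n$. Constants depend only on $(\alpha,a,c,\gamma,a_0,b_0)$ and on numbers declared fixed. We write $\preceq$ for an inequality that holds for all large $n$, and $\lesssim$ for one that holds up to a constant factor.

\section{Posterior concentration rates}

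Our bounds involve two quantities. The first measures the complexity of $\bs$. Let $\ell_n$ be any number with
\begin{equation}\label{ell}
\ell_n\ge\min_{1\le|T|\le R}\Big\{\log\frac1{w_T}+m\log\Big(1+\frac{\Delta_T}{n+b}\Big)\Big\},
\qquad\text{and set}\qquad \epsilon_n=(n+b)(e^{\ell_n/m}-1).
\end{equation}
If $1\le\st\le R$, we can take $\ell_n=\st\log(p\lambda)$. Then $\epsilon_n$ is of order $\st\log p$ whenever $\st\log p=O(n)$ and $\sigma_0^2\gtrsim1/n$. The minimum in \eqref{ell} can be much smaller, and it also covers vectors that are only approximately sparse.

The second quantity measures how well the saturated model fits the noise. Let $P_X$ be the projection onto the column space of $X$, and define
\[
N=n-R,\qquad U=\|(I-P_X)z\|^2,\qquad Q=\frac{b+\|z\|^2}{b+U},\qquad Z_n=\frac\alpha2\log Q-\log\lambda .
\]
Since $U\sim\chi^2_N$ and $\|z\|^2-U\sim\chi^2_R$ are independent, the law of $Z_n$ is free of $\bs$ and depends on $X$ only through $R$. Let $h_n=N\log(en/N)\le n$, with $h_n=0$ if $N=0$, and put
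\[
\delta_n=K(\ell_n+h_n)/n,\qquad \zeta_n=P(Z_n>-\delta_n).
\]
The constant $K$ is specified in the proof of Theorem \ref{dim}. Finally, define the critical variance
\[
\sigma_c^2=\frac{2b_0(\lambda^{2/\alpha}-1)}{\alpha n}.
\]

\begin{lemma}\label{zeta}
Fix $\eta\in(0,1)$. In each of the following cases, $\zeta_n\preceq e^{-G'n}$ for a constant $G'>0$:
\begin{itemize}
\item[(i)] $R\le(1-\eta)n$ and $\ell_n=o(n\log p)$;
\item[(ii)] $\sigma_0^2\le p^{-\eta}\sigma_c^2$ and $\ell_n=o(n\log p)$;
\item[(iii)] $\sigma_0^2\le(1-\eta)\sigma_c^2$ and $\ell_n=o(n)$.
\end{itemize}
\end{lemma}

Case (i) contains (A3). If $a>\alpha/2$ and $\sigma_0$ is bounded above, the variance condition in (ii) holds for every $p\ge n$ and every rank.

We begin with the size of the models that the posterior visits.

\begin{theorem}\label{dim}
There are constants $C,G>0$ such that, uniformly in $p,X,\bs,\sigma_0$ and $\ell_n$,
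\[
E\,\Pi^n(|S_\beta|>C\ell_n/\log p)\preceq\zeta_n+\exp\{-G\min(\ell_n,n)\}.
\]
\end{theorem}

This gives selection consistency without (A2).

\begin{theorem}\label{sel}
Let $1\le\st=o(n)$, take $\ell_n=\st\log(p\lambda)$, and suppose $\zeta_n\to0$. If $\alpha<1$, assume $\st=o(p^a)$. If $\alpha=1$, assume $\st\le p^{a'}$ for a fixed $a'<a$. There are constants $C',M'$ such that $E\pi^n(\Ss)\to1$ whenever
\begin{equation}\label{bmin}
\kappa(C'\st)^2\min_{j\in\Ss}|\bs_j|^2\ge 8\sigma_0^2(n+b)\,\frac{p^{M'\st/n}-1}{\st}.
\end{equation}
\end{theorem}

\begin{remark}
Under (A1) and (A2), \eqref{bmin} is the condition in Theorem 3 of \cite{FG}, apart from the value of the constant. Exponential growth in $\st\log p/n$ also appears in the necessary conditions for support recovery in \cite{WWR}.
\end{remark}

Our main result concerns the sets
\[
B_\epsilon=\{\beta:\|X(\beta-\bs)\|^2>\sigma_0^2\epsilon\}.
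\]

\begin{theorem}\label{main}
There are constants $M,G>0$ such that, uniformly in $p,X,\bs,\sigma_0$ and $\ell_n$,
\[
E\,\Pi^n(B_{M\epsilon_n})\preceq\zeta_n\mathbf 1\{\ell_n\le n\}+\exp\{-G\min(\ell_n,n)\}.
\]
\end{theorem}

Thus under the rank condition in Lemma \ref{zeta}(i), or the variance condition in (ii), the posterior contracts at the rate $\epsilon_n$ for every $\bs\in\mathbb R^p$. If $\ell_n=\st\log(p\lambda)$ and $\zeta_n\to0$, Theorems \ref{dim} and \ref{main} also give $\|\beta-\bs\|^2\le M\sigma_0^2\epsilon_n/\kappa(C'\st)^2$ with posterior probability tending to one.

\begin{remark}
Theorem 4 of \cite{FG} writes the rate as $\st\log(p/\st)$. This has the same order as ours if $\log p\lesssim\log(p/\st)$. Otherwise $\st\log p$ is the correct order for this prior. Indeed, let $\st\to\infty$, $\sigma_0=1$, $\zeta_n\to0$ and $\|X_{\Ss}\|_{\rm op}\lesssim\kappa(2\st)$. Give $\bs$ equal nonzero entries with $\|X\bs\|^2=\eta\st\log p$. A singleton $T$ in \eqref{ell} allows $\ell_n=2\eta\st\log p$. For small fixed $\eta$, Theorem \ref{dim} then gives $|S_\beta|\le\st/2$, and so $\|X(\beta-\bs)\|^2\ge\kappa(2\st)^2\|\bs\|^2/2\gtrsim\st\log p$.
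\end{remark}

The term $\zeta_n$ cannot be removed. Once $Z_n$ is slightly positive, the posterior fits the noise completely. Let
\[
I_\eta=\Big\{(\beta,\sigma^2):\Big|\frac{\|X(\beta-\bs)\|^2}{n\sigma_0^2}-1\Big|\le\eta,\ \ \sigma^2\le\eta\sigma_0^2\Big\}.
\]

\begin{theorem}\label{collapse}
Fix $\eta\in(0,1)$ and let $n\delta_n'/\log p\to\infty$. Uniformly in $X,\bs$ and $\sigma_0$,
\[
E\Big[\mathbf 1\{Z_n>\delta_n'\}\big\{\Pi^n(I_\eta^c)+\Pi^n(|S_\beta|<(1-\eta)n)\big\}\Big]\to0.
\]
\end{theorem}

Together, the last two theorems determine the probability that contraction fails.

\begin{corollary}[Sharp threshold]\label{sharp}
Let $\ell_n=o(n)$. For every fixed $\eta>0$,
\[
P(Z_n>\eta)-o(1)\le E\,\Pi^n(B_{M\epsilon_n})\le P(Z_n>-\eta)+o(1).
\]
If $R=n$, the middle term tends to $0$ when $\limsup\sigma_0^2/\sigma_c^2<1$, and to $1$ when $\liminf\sigma_0^2/\sigma_c^2>1$. If $R=n$, $\ell_n=o(\sqrt n)$ and $\sigma_0^2=\sigma_c^2(1+t\sqrt{2/n})$ for a fixed $t\in\mathbb R$, it tends to $\Phi(t)$, where $\Phi$ is the standard normal distribution function.
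\end{corollary}

When $R=n$, every choice of hyperparameters therefore fails at some noise level. The usual remedy is to cap the model size. A cap proportional to $n$ is enough, and we can identify the critical proportion.

\begin{theorem}\label{cap}
Fix $\rho\in(0,1)$, and restrict the prior and the minimum in \eqref{ell} to models of size at most $\rho n$. The value $b_0=0$, meaning the improper density $(\sigma^2)^{-a_0-1}$, is now allowed. Let
\[
\rho_c=1-\frac{\alpha}{1+a}.
\]
\begin{itemize}
\item[(i)] If $\rho<\rho_c$, then Theorems \ref{dim}--\ref{main} hold with $\zeta_n$ replaced by $0$.
\item[(ii)] If $\rho>\rho_c$ and $\log p/\log n\to\infty$, there are designs of rank $n$ with the following property. For $\bs=0$ and $\sigma_0^2\ge p^{2\rho/(1-\rho)}$, we have $E\,\Pi^n(I_\eta)\to1$ for every fixed $\eta>0$.
\end{itemize}
\end{theorem}

Finally, the exponential growth of $\epsilon_n$ is unavoidable. The next statement follows the argument of Verzelen \cite{Ver}, using the sharp detection bound of Reeves, Xu and Zadik \cite{RXZ}. The subscripts on $E$ indicate $(\bs,\sigma_0^2)$.

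\begin{theorem}\label{lower}
Let $\log p/\log n\to\infty$, $s\le n$ and $s\log p/n\to\infty$. Fix $t\in(0,1)$ and put $v=p^{2(1-t)s/n}-1$. There are designs of rank $n$ such that every data-dependent probability measure $\tilde\Pi$ on $\mathbb R^p$ satisfies
\[
E_{0,1+v}\,\tilde\Pi\big(\|X\beta\|^2>nv/8\big)+\sup_{|\Ss|=s}E_{\bs,1}\,\tilde\Pi\big(\|X(\beta-\bs)\|^2\ge nv/8\big)\ge1-o(1).
\]
\end{theorem}

\begin{remark}
Suppose in addition that $s=o(n)$ and $\log p=o(n)$. Then $1+v=p^{o(1)}$, so for $\tilde\Pi=\Pi^n$ the first term tends to zero by Theorem \ref{main} and Lemma \ref{zeta}(ii). Since $nv\gg s\log p$, the rate $\st\log p$ does not extend beyond $\st\log p=O(n)$.

More generally, any procedure whose loss at $\bs=0$ is $o(n\sigma_0^2)$ at all noise levels has loss at least $n\sigma_0^2p^{(2-o(1))s/n}$ at some $s$-sparse vector, for some design. The capped posterior with $\alpha=1$ and $b_0=0$ is such a procedure. By Theorem \ref{cap}(i), its loss is at most $n\sigma_0^2p^{(2+2a+o(1))s/n}$ for every design. As $a>0$ is arbitrary, the optimal constant in the exponent, for loss in probability, is $2$. The corresponding constants in the risk bounds of \cite{Ver} and \cite[Proposition 2.2]{GHV} are unspecified.
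\end{remark}

\section{Bernstein von-Mises Theorem}

Let $\mathcal N_n$ be the law under which $\beta_{\Ss}\sim N_{\st}\big(\hat\beta_{\Ss},\frac{\sigma_0^2}{\alpha+\gamma}(X_{\Ss}^TX_{\Ss})^{-1}\big)$ and the other coordinates vanish. Theorem 6 of \cite{FG} approximates the posterior of $\beta$ by $\mathcal N_n$ when selection is consistent and $\st=o(\sqrt n/\log n)$. We compute the limiting total variation distance.

\begin{theorem}\label{bvm}
Suppose that $\sigma_0$ is bounded away from zero, $E\pi^n(\Ss)\to1$, and $(\st)^{3/2}/n\to\omega\in[0,\infty]$. Then the posterior of $\beta$ satisfies
\[
E\,d_{TV}(\Pi^n,\mathcal N_n)\to2\Phi(\omega/\sqrt8)-1.
\]
In particular, the distance vanishes if and only if $\st=o(n^{2/3})$.
\end{theorem}

The obstruction is that the shape parameter $m$ does not account for the $\st$ fitted coefficients. The posterior of $\sigma^2$ is therefore centered near $\sigma_0^2(1-\st/n)$.

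\section{Proofs}

We drop the subscript $n$ from $\ell_n,\epsilon_n,h_n$ and $Z_n$, and put $x=\min(\ell,n)$. We take $n$ so large that $m\le n$ and $\lambda\ge2$. Then $\sum_Sw_S\le2$ and $\ell\ge\log(p\lambda)$, so $x\ge\log n$. Define
\[
V_S=w_S\Big(\frac{b+\|z\|^2}{b+r_S}\Big)^m,
\]
so that $\pi^n(S)\propto V_S$ by \eqref{post}.

Let $\tilde P_S$ be the projection onto the span of $\mu$ and the columns of $X_S$. Its rank $d_S$ is at most $|S|+1$, and its range lies in the column space of $X$. Since $r_S\ge\|(I-\tilde P_S)(\mu+z)\|^2=\|(I-\tilde P_S)z\|^2$,
\begin{equation}\label{VQ}
V_S\le w_SQ_S^m,\qquad\text{where}\qquad Q_S=\frac{b+\|z\|^2}{b+\|(I-\tilde P_S)z\|^2}\in[1,Q].
\end{equation}
The next lemma controls both sides of the threshold. Let $\mathcal F$ be the $\sigma$-field generated by $(\|z\|,U)$.

\begin{lemma}\label{key}
For $0\le s\le R$,
\[
E\Big[\sum_{|S|=s}V_S\,\Big|\,\mathcal F\Big]\le\lambda^{-s}Q^{a_0+\alpha(N+s+1)/2}=Q^{a_0+\alpha(N+1)/2}e^{sZ}.
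\]
\end{lemma}
\begin{proof}
The vector $u=P_Xz/\|P_Xz\|$ is uniform on the unit sphere of an $R$-dimensional space and is independent of $\mathcal F$. With $q=1/Q$ and $\xi=\|(I-\tilde P_S)u\|^2$, we have $1/Q_S=q+(1-q)\xi$. Lemma \ref{beta}(i) gives the identity
\[
E[Q_S^{R/2}\mid\mathcal F]=Q^{d_S/2}.
\]
Now $Q_S^m\le Q^{a_0+\alpha N/2}(Q_S^{R/2})^{\alpha}$. Apply Jensen's inequality, then \eqref{VQ} and $\sum_{|S|=s}w_S=\lambda^{-s}$.
\end{proof}

We also need a lower bound for the normalizing sum. Let $T$ attain the minimum in \eqref{ell}, and let
\[
\mathcal E=\big\{n/2\le\|z\|^2\le2n,\ \ z^T(I-P_T)\mu\le\sqrt{2x\Delta_T}\big\}.
\]
Then $P(\mathcal E^c)\le e^{-x}+2e^{-n/16}$. On $\mathcal E$,
\begin{equation}\label{rT}
r_T\le\|z\|^2+2\Delta_T+2x,
\end{equation}
and hence
\begin{equation}\label{den}
\log\frac1{V_T}\le\log\frac1{w_T}+m\log\Big(1+\frac{4(\Delta_T+x)}{n+b}\Big)
\le\log\frac1{w_T}+4m\log\Big(1+\frac{\Delta_T}{n+b}\Big)+4x\le8\ell .
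\end{equation}

\medskip\noindent\textbf{Proof of Lemma \ref{zeta}:}\\
In all three cases $\delta_n=o(\log p)$. The events used below fail with probability exponentially small in $n$, by Lemma \ref{chi}.

In case (i), $\|z\|^2\le2n$ and $U\ge N/2$ give $Q\le4/\eta$. So $Z\le O(1)-\log\lambda<-\delta_n$.

For the other cases let $W=\sigma_0^2\|z\|^2/(n\sigma_c^2)$. From $Q\le1+\|z\|^2/b$ we get
\begin{equation}\label{W}
e^{2Z/\alpha}\le\lambda^{-2/\alpha}+(1-\lambda^{-2/\alpha})W,\qquad\text{with equality if }R=n.
\end{equation}
In case (ii), $W\le2p^{-\eta}$ gives $Z\le-\eta'\log p<-\delta_n$ for a constant $\eta'>0$. In case (iii), $W\le1-\eta/2$ gives $Z\le-\eta'$. Choose $\eta''>0$ so small that $Kh/n<\eta'/2$ whenever $N\le\eta''n$. For such $N$ we have $\delta_n<\eta'$ for large $n$. For larger $N$, case (i) applies. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{dim}:}\\
Take $\rho=\rho_c/2$, with $\rho_c$ as in Theorem \ref{cap}. We split the models at size $\rho n$.

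\emph{Step 1: small models.} This step uses only $\rho<\rho_c$. We bound a fractional power of the posterior odds, a device used for instance in \cite{Walker,LL}. Choose $\theta$ with
\[
\frac1{1+a}<\theta<\min\Big\{1,\frac{1-\rho}{\alpha}\Big\},\qquad\text{and put}\qquad \eta_0=\frac{\theta(1+a)-1}2>0.
\]
We have $Q_S\le\|z\|^2/\|(I-\tilde P_S)z\|^2$. For $|S|\le\rho n$ we also have $n-d_S-2\theta m-2\ge(1-\rho-\theta\alpha)n-O(1)$. So Lemma \ref{beta}(ii) gives $EQ_S^{\theta m}\le C_1^{|S|+1}$ for a constant $C_1$. For $1\le s\le\rho n$ it follows that
\[
E\sum_{|S|=s}V_S^\theta\le\binom ps^{1-\theta}\lambda^{-\theta s}C_1^{s+1}\preceq p^{-\eta_0s}.
\]
Let $C=9/\eta_0$ and $\mathcal A=\{S:C\ell/\log p<|S|\le\rho n\}$. On $\mathcal E$, \eqref{den} gives
\[
\pi^n(\mathcal A)\le\pi^n(\mathcal A)^\theta\le e^{8\ell}\sum_{S\in\mathcal A}V_S^\theta .
\]
Therefore $E[\pi^n(\mathcal A)\mathbf 1_{\mathcal E}]\preceq2e^{8\ell-\eta_0C\ell}=2e^{-\ell}$.

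\emph{Step 2: large models.} Let $\mathcal E'=\{Z\le-\delta_n,\ Q^{N/2}\le e^{h/2+\ell}\}\in\mathcal F$. The second condition is automatic if $N=0$. If $N\ge1$, it fails with probability at most $e^{-\ell}$, by $Q\le\|z\|^2/U$ and Lemma \ref{beta}(iii). Thus $P(\mathcal E'^c)\le\zeta_n+e^{-\ell}$.

On $\mathcal E'$ we have $Q^{\alpha/2}\le\lambda$. Using Lemma \ref{key} and $n\lambda\le e^\ell$,
\[
E\Big[\sum_{|S|>\rho n}V_S\,\Big|\,\mathcal F\Big]\le\lambda^{1+2a_0/\alpha}e^{h/2+\ell}\,n\,e^{-\rho n\delta_n}
\le\exp\Big\{\Big(2+\frac{2a_0}\alpha\Big)\ell+\frac h2-\rho K(\ell+h)\Big\}.
\]
With $K=(11+2a_0/\alpha)/\rho$, this is at most $e^{-9\ell}$. By \eqref{den}, $E[\pi^n(|S|>\rho n)\mathbf 1_{\mathcal E\cap\mathcal E'}]\le e^{-\ell}$.

Altogether the expectation in the theorem is at most $\zeta_n+5e^{-x}+2e^{-n/16}$. Since $x\ge\log n$, the result follows. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{sel}:}\\
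By Theorem \ref{dim}, it is enough to consider $|S|\le(C'-1)\st$, where $C'$ is an integer exceeding $1+C(a+2)$. If $\alpha<1$, let $\theta=1$. If $\alpha=1$, choose $\theta\in(0,1)$ with $1-\theta<\theta(a-a')$. In both cases fix $\theta'\in(\theta,1/\alpha)$.

For such an $S$, put $j=|S\setminus\Ss|$, $k=|\Ss\setminus S|$, $A=S\cup\Ss$ and $H_S=(b+r_{\Ss})/(b+r_A)$. Then
\[
1\le H_S\le\|(I-P_{\Ss})z\|^2/\|(I-P_A)z\|^2 .
\]
Apply Lemma \ref{beta}(ii) in dimension $n-\st$. As $\theta'\alpha<1$ and $j,\st=o(n)$, we obtain $EH_S^{\theta'm}\le C_2^j$ for a constant $C_2\ge1$.

Suppose $k\ge1$. By the definition of $\kappa$, condition \eqref{bmin} and convexity,
\[
\Delta_S\ge8(n+b)\frac k{\st}(p^{M'\st/n}-1)\ge8(n+b)(p^{M'k/n}-1)\ge8M'k\log p .
\]
The vector $(I-P_S)\mu$ lies in the range of $P_A-P_S$. Hence $r_S\ge r_A+(\sqrt{\Delta_S}+g_S)^2$, where $g_S=z^T(I-P_S)\mu/\sqrt{\Delta_S}$ is standard normal. If $g_S\ge-\sqrt{\Delta_S}/2$ and $\|z\|^2\le2n$, then
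\[
\frac{b+r_S}{b+r_A}\ge1+\frac{\Delta_S}{8(n+b)}\ge p^{M'k/n}.
\]
Also $P(g_S<-\sqrt{\Delta_S}/2)\le p^{-M'k}$. On that event we use $r_S\ge r_A$ and H\"older's inequality. With $\eta_1=\min(\theta\alpha/2,\,1-\theta/\theta')$, this gives
\[
E\Big[\Big(\frac{b+r_{\Ss}}{b+r_S}\Big)^{\theta m}\mathbf 1\{\|z\|^2\le2n\}\Big]\le2C_2^jp^{-\eta_1M'k}.
\]
The same bound holds for $k=0$, when $S=A$.

At most $p^{j+k}$ models have a given pair $(j,k)$. They all have size $s=\st+j-k$, and hence the same weight. Their values of $w_S/w_{\Ss}$ add up to
\[
\binom{\st}k\binom{p-\st}j\frac{\binom p{\st}}{\binom ps}\lambda^{k-j}=\binom sj\binom{p-s}k\lambda^{k-j}\le(2\st/\lambda)^j(p\lambda)^k .
\]
So their values of $(w_S/w_{\Ss})^\theta$ add up to at most $\{p^{1-\theta}(2\st/\lambda)^\theta\}^j(p\lambda)^k$. Bounding posterior probabilities by sums of $\theta$th powers of the odds, as in Step 1 above,
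\[
1-E\pi^n(\Ss)\le o(1)+2\sum_{(j,k)\ne(0,0)}\{C_2p^{1-\theta}(2\st/\lambda)^\theta\}^j\{\lambda p^{1-\eta_1M'}\}^k .
\]
Both expressions in braces tend to zero if $M'>(1+a)/\eta_1$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{main}:}\\
We work under the joint law of the data and a posterior draw, on the event $\mathcal E$. By \eqref{post} and $\sum_Sw_S\le2$, the inequality
\begin{equation}\label{rS}
b+r_S\le(b+r_T)(e^x/w_T)^{1/m}
\end{equation}
fails with posterior probability at most $2e^{-x}$, for every $y$. Assume that it holds. Put $u_S=P_S(\mu+z)-\mu$, so that $r_S=\|z-u_S\|^2$. By \eqref{spread}, it suffices to show
\begin{equation}\label{goal}
\|u_S\|^2\lesssim\epsilon\qquad\text{and}\qquad(b+r_S)\|g\|^2/\chi^2_{2m}\lesssim\epsilon .
\end{equation}
We may assume $\chi^2_{2m}\ge m$, which fails with probability at most $e^{-m/8}$.

\emph{Case $\ell>n$.} Here $x=n$, $\ell/m\ge1$ and $n\le(n+b)e^{\ell/m}\le2\epsilon$. By \eqref{rT}, \eqref{rS} and \eqref{ell},
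\[
b+r_S\le4e^{2/\alpha}(n+b+\Delta_T)w_T^{-1/m}\le4e^{2/\alpha}(n+b)e^{\ell/m}\lesssim\epsilon .
\]
Thus $\|u_S\|^2\le2\|z\|^2+2r_S\lesssim\epsilon$. Also $\|g\|^2\le2n$ except with probability $e^{-n/8}$. This proves \eqref{goal}.

\emph{Case $\ell\le n$.} Here $x=\ell$ and $\ell/m\le2/\alpha$. From \eqref{ell},
\[
\Delta_T\le\epsilon,\qquad(1+b/n)\ell\le\epsilon\lesssim n+b,\qquad e^{2\ell/m}-1\lesssim\epsilon/(n+b).
\]
By \eqref{rT} and \eqref{rS}, $b+r_S\le(b+\|z\|^2+4\epsilon)e^{2\ell/m}$. Hence $r_S\le\|z\|^2+C_3\epsilon$ for a constant $C_3$. As $u_S$ lies in the range of $\tilde P_S$, this yields $\|u_S\|^2\le2\|\tilde P_Sz\|\,\|u_S\|+C_3\epsilon$, and so
\[
\|u_S\|^2\le4\|\tilde P_Sz\|^2+2C_3\epsilon .
\]
Let $k=C\ell/\log p$. By Theorem \ref{dim}, $|S|\le k$ except with probability $\zeta_n+e^{-G\ell}$. There are at most $p^{2k}=e^{2C\ell}$ such models. By Lemma \ref{chi}, except with probability $e^{-\ell}$ they all satisfy
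\[
\|\tilde P_Sz\|^2\le2(k+1)+3(2C+1)\ell\lesssim\epsilon .
\]
This gives the first bound in \eqref{goal}. For the second, $b+r_S\lesssim n+b$, and $\|g\|^2\le2k+3\ell$ except with probability $e^{-\ell}$. So the second quantity is $\lesssim(n+b)\ell/m\le\epsilon$.

Adding the exceptional probabilities and decreasing $G$ completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{collapse}:}\\
We first note that, uniformly over models whose $(b+r_S)/n$ is below a given null sequence,
\begin{equation}\label{interp}
\sigma^2/\sigma_0^2=o_P(1)\qquad\text{and}\qquad\|X\beta-y\|^2/\sigma_0^2=o_P(n).
\end{equation}
This follows from \eqref{draw} and \eqref{spread}. Since $\|y-X\bs\|^2/(n\sigma_0^2)\to1$ in probability, draws from such models lie in $I_\eta$ with probability tending to one.

We work on the event $\{Z>\delta_n',\ \|z\|^2\le2n\}$. There $b+U\le\lambda^{-2/\alpha}(b+2n)$, and hence
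\begin{equation}\label{bU}
b+U\le4n\lambda^{-2/\alpha}.
\end{equation}
Let $k=\eta n/2$. If $N>k$, then \eqref{bU} has probability at most $e^{-k/16}$ for large $n$. So we may assume $N\le k$, and then $R-k\ge(1-\eta)n$.

Every model of size $R$ has $r_S=U$, so $\sum_{|S|=R}V_S=\lambda^{-R}Q^m$. This is $\mathcal F$-measurable. Dividing the bound of Lemma \ref{key} by it gives
\[
E[\pi^n(|S|=s)\mid\mathcal F]\le\lambda e^{-(R-s-1)Z}.
\]
Consequently $E[\pi^n(|S|<R-k)\mid\mathcal F]\le n\lambda e^{-(k-1)\delta_n'}$. This tends to zero because $\log(n\lambda)=O(\log p)$, which proves the claim about $|S_\beta|$.

The models with $|S|\ge R-k$ have $\sum w_S\le2\lambda^{k-R}$. Comparing again with the models of size $R$, those among them with $b+r_S>\lambda^{3/(2\alpha)}(b+U)$ have posterior probability at most
\[
2\lambda^{k-3m/(2\alpha)}\le2\lambda^{-n/4}.
\]
By \eqref{bU}, the others satisfy $b+r_S\le4n\lambda^{-1/(2\alpha)}$, and \eqref{interp} applies. \qed

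\medskip\noindent\textbf{Proof of Corollary \ref{sharp}:}\\
For the upper bound, pass to a subsequence along which $N/n$ converges. If the limit is zero, then $\delta_n\to0$. Otherwise $\zeta_n\to0$ by Lemma \ref{zeta}(i). In both cases $\zeta_n\le P(Z>-\eta)+o(1)$, and Theorem \ref{main} applies.

For the lower bound, $\log p\le\ell=o(n)$, so Theorem \ref{collapse} applies with $\delta'_n=\eta$. On the event used in its proof, \eqref{bU} gives $b\le n$, so $\epsilon\le2n(e^{\ell/m}-1)=o(n)$. Hence draws in $I_{1/2}$ lie in $B_{M\epsilon}$.

For $R=n$, the limits $0$ and $1$ follow from the equality in \eqref{W}. For the last claim take $\delta_n'=\ell^{1/2}n^{-3/4}$. Both $\delta_n$ and $\delta'_n$ are $o(n^{-1/2})$, and $n\delta_n'/\log p\to\infty$. So $E\Pi^n(B_{M\epsilon})$ lies between $P(Z>\delta_n')-o(1)$ and $P(Z>-\delta_n)+o(1)$. Since $\sqrt{n/2}\,(W-1)\to N(t,1)$ in law, both bounds tend to $\Phi(t)$ by \eqref{W}. \qed

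\medskip\noindent\textbf{Proof of Theorem \ref{cap}:}\\
(i) Run Step 1 of the proof of Theorem \ref{dim} with the given $\rho$. Step 2 is not needed. It was the only source of $\zeta_n$, and the only step in the proofs of Theorems \ref{dim}--\ref{main} that required $b>0$.

(ii) We construct a design in which $s=\lfloor\rho n\rfloor$ columns can encode many digits of the remaining $n-s$ noise coordinates. Since $\rho>\rho_c$, there are fixed positive integers $q,J$ with
\[
\frac{(1+a)\rho}{\alpha}<\frac qJ<\frac\rho{1-\rho}.
\]
For large $n$ we have $q(n-s)\le Js$. So we can assign each pair $(j,l)$, with $s<j\le n$ and $1\le l\le q$, to an index $i(j,l)\le s$, with at most $J$ pairs per index. Put $H=\lfloor(p/n)^{1/J}/3\rfloor$ and $t_l=(n^3/H)^l$. With $e_1,\dots,e_n$ the standard basis, include for each $i\le s$ all the columns
\[
e_i+\sum_{(j,l):\,i(j,l)=i}d_{jl}\,t_l\,e_j,\qquad d_{jl}\in\{-H,\dots,H\}.
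\]
There are at most $s(2H+1)^J\le p$ of these. Add arbitrary columns to reach $p$.

With probability tending to one, $n^{-2}\le|z_i|\le n$ for all $i$. For each $j>s$ we can then choose $d_{j1},\dots,d_{jq}$ successively so that
\[
\Big|z_j-\sum_{l'\le l}z_{i(j,l')}\,d_{jl'}\,t_{l'}\Big|\le nt_l,\qquad l=0,1,\dots,q.
\]
At step $l$, divide the previous remainder by $z_{i(j,l)}t_l$ and round toward zero. The result has absolute value at most $n^3t_{l-1}/t_l=H$, as required.

These digits select one column for each $i\le s$. Call this set of columns $S_0$. Their combination with coefficients $z_1,\dots,z_s$ is within distance $n^{3/2}t_q$ of $z$. To meet the nonsingularity assumption, perturb each column in advance by at most $t_q/n$ in norm, so that any $n$ columns are independent. This adds at most $nt_q$ to the distance. Since $\log n=o(\log p)$,
\[
b+r_{S_0}\le b+4n^3t_q^2\le p^{-2q/J+o(1)}.
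\]
Therefore, with probability tending to one,
\[
V_{S_0}\ge p^{\{\alpha q/J-(1+a)\rho-o(1)\}n}\ge p^{\eta_2n}
\]
for a constant $\eta_2>0$. The models with $b+r_S>p^{-\eta_2/2}(b+\|z\|^2)$ have $\sum V_S\le2p^{\eta_2n/2}$, so their posterior probability tends to zero. Now apply \eqref{interp}. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{lower}:}\\
Let $X$ have independent standard normal entries. Let $\bs$ equal $\sqrt{v/s}$ on a uniformly chosen set of $s$ coordinates and zero elsewhere. Write $\mathbb P_1$ for the law of $(X,X\bs+z)$ and $\mathbb P_0$ for that of $(X,\sqrt{1+v}\,z)$. After rescaling, Theorem 2 of \cite{RXZ} gives $d_{TV}(\mathbb P_1,\mathbb P_0)\to0$ provided that $s\le p^{1/3}$, $v\to\infty$, and
\[
n\le(1-t')\,\frac{2s\log(p/s)}{\log(1+v)}\qquad\text{for a fixed }t'>0.
\]
These conditions hold for large $n$ with $t'=t/2$. Moreover $\|X\bs\|^2/v\sim\chi^2_n$.

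By averaging over $X$, there is a design with any $n$ columns independent and with two further properties. First, the two conditional laws of $y$ are at total variation distance $o(1)$. Second, $\|X\bs\|^2\ge nv/2$ for all but a fraction $o(1)$ of the supports. For these supports, $\|X\beta\|^2\le nv/8$ implies $\|X(\beta-\bs)\|^2\ge nv/8$. The theorem follows by comparing the expectations of $\tilde\Pi(\|X\beta\|^2\le nv/8)$ under the two laws of $y$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{bvm}:}\\
Write $s=\st$. We may condition the posterior on $\Ss$, which changes the distance by at most $1-\pi^n(\Ss)$. By \eqref{draw} and affine invariance, we must then compare $N_s(0,I)$ with the law, given $y$, of $\sqrt\tau g$, where $\tau=\alpha(b+r_{\Ss})/\chi^2_{2m}$. Since $r_{\Ss}\sim\chi^2_{n-s}$ and $b=O(1)$,
\[
\tau=\tau_0+O_P(n^{-1/2}),\qquad\tau_0=1-s/n,
\]
under the joint law of the data and the posterior draw.

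If $\omega=\infty$, then $s^{-1/2}=o(s/n)$. Also $\|g\|^2/s=1+O_P(s^{-1/2})$ and $\tau\|g\|^2/s=1-s/n+O_P(s^{-1/2})$. The centered ball of squared radius $s\{1-s/(2n)\}$ separates the two laws, so the distance tends to $1$.

Now let $\omega<\infty$, so that $s=o(n)$. Pinsker's inequality gives
\[
d_{TV}^2\big(N_s(0,\tau I),N_s(0,\tau_0I)\big)\le\frac s4\Big(\frac\tau{\tau_0}-1-\log\frac\tau{\tau_0}\Big)=O_P(s/n).
\]
By convexity and bounded convergence, we may replace $\tau$ by $\tau_0$. The log likelihood ratio of $N_s(0,\tau_0I)$ to $N_s(0,I)$ is
\[
L=-\frac s2\log\tau_0-\frac12\Big(\frac1{\tau_0}-1\Big)\|g\|^2 .
\]
Under $N_s(0,I)$ its mean tends to $-\omega^2/4$ and its variance to $\omega^2/2$. If $\omega=0$, then $L\to0$ in probability. If $\omega>0$, then $s\to\infty$ and $L$ is asymptotically normal. In both cases the distance, which equals $E(1-e^L)_+$, converges to that between $N(0,1)$ and $N(\omega/\sqrt2,1)$. This is $2\Phi(\omega/\sqrt8)-1$. \qed

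\section{Final Remarks}

In the range $\st\log p=o(n)$ studied by Fang and Ghosh, the posterior can fail to contract in only one way, by concentrating on nearly saturated models. Whether this happens is decided by $Z_n$, whose law involves the design only through its rank. A penalty exponent $a>\alpha/2$ prevents it at bounded noise levels. A cap $\rho n$ with $\rho<1-\alpha/(1+a)$ prevents it at all noise levels.

We have not optimized the constants $M$ and $M'$. The converses in Theorems \ref{cap}(ii) and \ref{lower} assume $\log p/\log n\to\infty$, and the corresponding sharp constants for polynomial $p$ remain open. Lemma \ref{key} relies on the spherical symmetry of the errors, and we do not know whether the threshold is still independent of the design without it.

\end{document}
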